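# Endogenous portfolio insurance under weighted VaR in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a complete market, certain weighted value-at-risk (WVaR) limits lead an expected utility maximizer to keep terminal wealth above a positive floor. This article asks which of them still do so when some risk cannot be hedged. We consider Brownian markets with bounded mean-variance tradeoff, relative risk aversion bounded away from zero and infinity, and coherent WVaR measures that put little weight on extreme gains. Suppose the measure gives weight $z^{a+o(1)}$ to the worst outcomes of probability $z$. The floor survives in all markets with a nearly deterministic mean-variance tradeoff if and only if $a<1$. It survives in all markets with a bounded tradeoff if and only if $a=0$. In particular, the Wang risk measure is fragile. One announcement that changes the Sharpe ratio by an arbitrarily small amount removes the floor of any nonlogarithmic power utility investor whose limit binds mildly, and leaves a lower tail at least as heavy as a power law.

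**KEYWORDS**

distortion risk measure, incomplete market, mean-variance tradeoff, portfolio insurance, portfolio selection, weighted value-at-risk

## 1 | INTRODUCTION

Risk limits are meant to protect institutions from large losses, but an optimizing trader can comply with a limit and remain unprotected. Basak and Shapiro (2001) show this for value-at-risk. Wei (2018) shows it for expected shortfall (ES), and also identifies a remedy within the weighted value-at-risk (WVaR) family of He, Jin, and Zhou (2015). If the *risk reduction per cost* (RRPC) of extreme losses is infinite, a binding limit makes the optimal terminal wealth stay above a positive floor, although no floor was imposed. On the strength of this *endogenous portfolio insurance*, Wei recommends the Wang (2000) risk measure and the beta family of Wirch and Hardy (1999).

The RRPC is computed from the pricing kernel of a complete market. In an incomplete market, the relevant kernel depends on the investor and on the limit itself. The investor can still secure a floor by switching to cash. We ask which risk measures make him choose to do so.

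The answer depends on one number. Let $g(z)$ be the weight that the risk measure gives to the worst outcomes of probability $z$, and suppose that $g(z)=z^{a+o(1)}$ as $z\downarrow0$. Under our standing assumptions (bounded mean-variance tradeoff, relative risk aversion between two positive constants, and a coherent measure with little weight on extreme gains), there are three classes.

1. If $a=0$, every binding limit creates a floor in every market.
2. If $0<a<1$, every binding limit creates a floor when the mean-variance tradeoff is nearly deterministic. The floor can disappear in other markets.
3. If $a=1$, the floor can be absent in markets arbitrarily close to the Black–Scholes market.

The beta measures that insure in the Black–Scholes market belong to the second class, and the Wang measure belongs to the third. Incompleteness therefore separates the two recommended families. Our counterexamples have one stock, whose Sharpe ratio changes once, on a known date, according to the sign of a partially hedgeable signal.

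Our paper contributes to the literature on utility maximization with risk constraints. Rogers (2009) and Wei (2018) solve complete-market problems through quantile functions, and He and Zhou (2016) derive a floor from probability weighting in the same way. For incomplete markets, Gundel and Weber (2007) characterize optimal claims under a shortfall constraint. Escobar-Anel, Havrylenko, and Zagst (2022) treat value-at-risk in Heston's model, and Hu, Pesenti, and Shi (2026) establish existence and duality under an ES constraint. To our knowledge, whether an endogenous floor survives incompleteness has not been studied.

We make two contributions. The first is the classification above. The second is the tail estimate behind its positive half. Existing integrability results for optimal pricing kernels on the half-line, such as those of Nutz (2010) and Kramkov and Weston (2016), assume power utility or two-sided power bounds on marginal utility. A WVaR limit produces an effective marginal utility for which no such bounds are available: it depends on the unknown solution and can jump by arbitrarily large factors. Our estimate needs only a lower bound on its growth at zero. It gives power decay along a sequence of levels, of arbitrarily high order when the tradeoff is nearly deterministic.

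Finally, we comment on the scope of the results. The positive results cover every binding limit. The negative results are proved for nonlogarithmic power utility and for an interval of mildly binding limits, which depends on the market. We make no claim about tighter limits in those markets.

Section 2 introduces the risk measures and Section 3 the model. Section 4 characterizes the optimal solution. Section 5 contains the main theorems, and Section 6 concludes. Appendix A collects comparisons with the Black–Scholes market, and Appendix B contains the remaining proofs.

## 2 | RISK MEASURES

### 2.1 | Coherent WVaR

For a random variable $X\ge0$ with distribution function $F_X$ and quantile function $G_X$, and a probability measure $\Phi$ on $[0,1]$, the WVaR is $\rho_\Phi(X)=-\int G_X\,d\Phi$. Throughout,

$$g(z):=\Phi([0,z])\quad\text{is continuous and concave, with } g(0)=0 .$$

Thus $\rho_\Phi$ is a spectral risk measure and is coherent. We write $\phi$ for the right derivative of $g$, with $\phi(1):=0$, and put

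$$R(X):=-\rho_\Phi(X)=\int_0^\infty\big(1-g(F_X(w))\big)\,dw. \tag{2.1}$$

### 2.2 | Tail index

**Definition 2.1.** *The tail index of $\Phi$ is $a(\Phi):=\lim_{z\downarrow0}\log g(z)/\log z\in[0,1]$, when the limit exists.*

Let $N$ be the standard normal distribution function. Examples include:

1. ES has $g(z)=(z/\alpha)\wedge1$ and index $1$.
2. The Wang measure has $g(z)=N(N^{-1}(z)-N^{-1}(q))$, with $0<q<1/2$, and index $1$.
3. The beta measure has $\phi(z)\propto z^{a-1}(1-z)^{b-1}$, with $0<a\le1<b$, and index $a$.
4. The measure with $g(z)=2/\log(1/z)$ for $z\le e^{-2}$, and $g(z)=1$ otherwise, has index $0$.

## 3 | MODEL

### 3.1 | Market

Fix a horizon $T$. The filtration $(\mathcal F_t)$ is the augmented filtration of a finite-dimensional Brownian motion $(W,W^\perp)$. There is a bank account with zero interest. The stocks are driven by $W$ through an invertible volatility matrix, and their market price of risk $\theta$ is $(\mathcal F_t)$-progressively measurable. A *wealth process* is a nonnegative process of the form

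$$X_t=x+\int_0^tH_s^\top(dW_s+\theta_s\,ds).$$

The market is complete when $W^\perp$ is absent. The *mean-variance tradeoff* is $K_t:=\int_0^t|\theta_s|^2ds$.

**Assumption 3.1.** *$K_T\le\bar K$ a.s., for a constant $\bar K>0$.*

We write $\operatorname{osc}K_T:=\operatorname{ess\,sup}K_T-\operatorname{ess\,inf}K_T$. This is zero in a Black–Scholes market. The stochastic exponential $Z:=\mathcal E(-\int\theta^\top dW)$ is the density process of the minimal martingale measure.

Let $\mathcal C(x)$ be the set of nonnegative $\mathcal F_T$-measurable random variables dominated by the terminal value of a wealth process that starts at $x>0$. It is convex, and it is closed and bounded in probability (Kramkov & Schachermayer, 1999, Proposition 3.1).

**Definition 3.2.** *An announcement market has one-dimensional $W$ and $W^\perp$, a signal $B=\varrho W+\sqrt{1-\varrho^2}\,W^\perp$ with $0<|\varrho|<1$, a date $t_1\in(0,T)$, and*

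$$\theta_t=\begin{cases}\theta_0,& t\le t_1;\\ \theta_+,& t>t_1,\ B_{t_1}\ge0;\\ \theta_-,& t>t_1,\ B_{t_1}<0,\end{cases}$$

*where $\theta_0,\theta_+,\theta_-$ are positive constants and $\theta_+\ne\theta_-$.*

When $\theta_\pm$ are close to $\theta_0$, the Sharpe ratio is uniformly close to that of a Black–Scholes market.

### 3.2 | Benchmark agent

**Assumption 3.3.** *$u$ is twice continuously differentiable on $(0,\infty)$, $u'>0$, and $\gamma_1\le-wu''(w)/u'(w)\le\gamma_2$ for constants $0<\gamma_1\le\gamma_2<\infty$.*

We set $u(0):=u(0+)$. The benchmark agent maximizes $\mathbb E[u(X)]$ over $\mathcal C(x)$. We denote the solution by $X^0$.

### 3.3 | Risk management with weighted VaR

The regulated agent solves

$$\max_{X\in\mathcal C(x)}\ \mathbb E[u(X)]\quad\text{subject to}\quad\rho_\Phi(X)\le-\underline x. \tag{3.1}$$

Wei (2018) shows that an optimum can fail to exist if the risk measure rewards extreme gains too much. To exclude this, put

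$$\psi(p):=N\big(N^{-1}(p)-\sqrt{\bar K}\big),\qquad p\in[0,1].$$

This is the price of the cheapest event of probability $p$ in a Black–Scholes market with tradeoff $\bar K$.

**Assumption 3.4.** *$\lim_{p\downarrow0}\,(1-g(1-p))/\psi(p)=0$.*

In other words, the RRPC of extreme gains vanishes in that market. The Wang measure satisfies the assumption if $q<N(-\sqrt{\bar K})$. The other three examples of Section 2.2 satisfy it for every $\bar K$. Assumptions 3.1, 3.3, and 3.4 are in force from now on.

Put $R_\Phi(x):=R(X^0)$ and $C_\Phi(x):=\sup_{X\in\mathcal C(x)}R(X)$.

**Definition 3.5.** *A limit $\underline x$ is binding if $R_\Phi(x)<\underline x<C_\Phi(x)$. We say that $\Phi$ insures $u$ in a market if the solution $X^*$ of (3.1) satisfies $\operatorname{ess\,inf}X^*>0$ for every $x>0$ and every binding limit.*

## 4 | SOLUTION

The results of this section follow from standard duality methods. We need them in a form that allows the optimal wealth to have atoms.

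### 4.1 | Existence

**Proposition 4.1.** *For each $\lambda\ge0$, the functional $\mathbb E[u(X)]+\lambda R(X)$ has a finite maximum over $\mathcal C(x)$, attained at a unique $X^\lambda$. The map $\lambda\mapsto R(X^\lambda)$ is nondecreasing. For each binding limit, (3.1) has a unique solution $X^*$, and $X^*=X^\lambda$ for some $\lambda>0$ with $R(X^\lambda)=\underline x$.*

### 4.2 | Shadow pricing kernel

Fix $\lambda>0$. Let $(X_t)$ be a wealth process starting at $x$ with $X_T=X^\lambda$, and let $F$ be the distribution function of $X_T$. Define the *effective marginal utility*

$$\mu(w):=u'(w)+\lambda\phi(F(w)),\qquad w>0.$$

It is the slope of a local utility function in the sense of Machina (1982). The process $Y$ below is the kernel of a fictitious completion, as in Karatzas, Lehoczky, Shreve, and Xu (1991).

**Proposition 4.2.** *The process $X$ is strictly positive. There is a positive local martingale $Y=Y_0\,Z\,\mathcal E(-\int\nu^\top dW^\perp)$ such that $XY$ is a martingale and, for every $w$ with $F(w)>0$:*

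1. *$Y_T\ge\mu(w)$ a.s. on $\{X_T\le w\}$, and $Y_T\le\mu(w)$ a.s. on $\{X_T>w\}$.*
2. *$\mathbb E[Y_T;X_T\le w]\ge\lambda g(F(w))$.*
3. *$\mathbb E[(Y_T-\mu(w))^+]\ge\max_{z\in[0,1]}\{\lambda g(z)-z\mu(w)\}$.*

For comparison with what follows, we record a version of Wei (2018, Proposition 5.3).

**Corollary 4.3.** *In a complete market, the Wang measure with $q<N(-\sqrt{\bar K})$ insures every $u$.*

*Proof.* Here $Y=Y_0Z$. By assertion 2 and (A.3),

$$\lambda g(F(w))\le Y_0\big(1-\psi(1-F(w))\big)=Y_0\,N\big(N^{-1}(F(w))+\sqrt{\bar K}\big).$$

This fails when $F(w)$ is positive and small. Since $F(0+)=0$, it follows that $F$ vanishes near zero. □

## 5 | PROPERTIES

By Proposition 4.2, an agent who has no floor must have a shadow kernel whose tail is, along a sequence of levels, as heavy as that of $\phi$. Assumption 3.1 gives $Z_T$ an at most lognormal tail. It gives no such bound for $Y_T$, because $\nu$ is endogenous.

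### 5.1 | Persistence of portfolio insurance

**Theorem 5.1.** *We have the following assertions:*

1. *There is $a_0>0$, depending only on $\bar K$ and $\gamma_1$, such that $\Phi$ insures $u$ whenever $\liminf_{z\downarrow0}g(z)/z^{a_0}>0$.*
2. *For every $a\in(0,1)$ there is $\Delta>0$, depending only on $a$, $\bar K$, and $\gamma_1$, such that $\Phi$ insures $u$ whenever $\liminf_{z\downarrow0}g(z)/z^a>0$ and $\operatorname{osc}K_T\le\Delta$.*

No Markov structure or regularity of $\theta$ is required. A regulator who knows only an upper bound on the tradeoff and a lower bound on risk aversion can therefore choose a beta measure that always insures.

### 5.2 | Failure of portfolio insurance

**Theorem 5.2.** *Let $u(w)=w^{1-\gamma}/(1-\gamma)$, with $\gamma>0$ and $\gamma\ne1$. Each announcement market has a number $\beta_0\in[1,\infty)$, depending only on the market and on $\gamma$, for which the following assertions hold.*

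1. *Let $\beta>\beta_0$, and suppose that $\limsup_{z\downarrow0}g(z)/z^a<\infty$ for some $a\in(1-1/\beta,1]$. Then there are $\varepsilon,c>0$ such that every $\underline x\in(R_\Phi(x),R_\Phi(x)+\varepsilon x)$ is binding and its solution satisfies*
$$\mathbb P(X^*\le w)\ge c\,(w/x)^{\gamma\beta},\qquad0<w\le x. \tag{5.1}$$
2. *The infimum of $\beta_0$ over all announcement markets is $1$.*

The mechanism is as follows. Suppose that the announcement is close and its outcome is still in doubt. An unhedgeable shock to the signal raises the marginal value of wealth without changing wealth. A shock to the stock then moves the signal back, and the agent loses money on his hedge while the marginal value barely changes. This cycle has a fixed probability and costs a fixed fraction of wealth. By Brownian scaling, any number of cycles can occur before $t_1$, which produces a power law.

The benchmark agent is exposed to the same mechanism. The theorem says that a mildly binding limit does not stop it unless the risk measure weights the worst outcomes heavily enough.

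### 5.3 | Classification of risk measures

**Theorem 5.3.** *Suppose that $a(\Phi)$ exists.*

1. *Let Assumption 3.4 hold for a given $\bar K$. Then $a(\Phi)<1$ if and only if, for every $u$ satisfying Assumption 3.3, there is $\Delta>0$ such that $\Phi$ insures $u$ in all markets with $K_T\le\bar K$ and $\operatorname{osc}K_T\le\Delta$.*
2. *Let Assumption 3.4 hold for every $\bar K$. Then $a(\Phi)=0$ if and only if $\Phi$ insures every such $u$ in all markets with bounded $K_T$.*

*Proof.* Near zero, $g(z)\ge z^a$ if $a>a(\Phi)$, and $g(z)\le z^a$ if $a<a(\Phi)$. Theorem 5.1 thus shows that both index conditions are sufficient. If $a(\Phi)=1$, Theorem 5.2 applies to every announcement market with $K_T\le\bar K$, and these have arbitrarily small $\operatorname{osc}K_T$. If $a(\Phi)>0$, it applies to any announcement market with $1-1/\beta_0<a(\Phi)$, and such a market exists by its second assertion. □

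**Example 5.4.** Take a Black–Scholes market with Sharpe ratio $\theta_0>0$ and a Wang measure with $q<N(-\theta_0\sqrt T)$. The measure insures every agent. Now introduce an announcement with $\theta_\pm$ arbitrarily close to $\theta_0$, so that $q<N(-\sqrt{\bar K})$ still holds.

A nonlogarithmic power utility agent with a mildly binding limit then satisfies (5.1). His lower tail is heavier than the lognormal tail of an unregulated agent in the original market. Yet the RRPC of extreme losses, computed from the minimal kernel $Z_T$, is still infinite.

The cause is incompleteness. Add an asset that is driven by $W^\perp$ and carries no risk premium. This changes neither $K_T$ nor $Z$, and it restores the floor by Corollary 4.3.

## 6 | CONCLUSIONS

We study whether the portfolio insurance induced by a coherent WVaR limit survives unhedgeable risk. Under our standing assumptions, the tail index decides the matter whenever it exists. Power weights on the worst outcomes are necessary and sufficient for robustness to small perturbations. Weights heavier than every power are necessary and sufficient for robustness across all markets with a bounded tradeoff. Of the two families recommended in the complete-market theory, this favors the beta family.

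It remains open whether the floor can fail for logarithmic utility, and whether tight limits restore it in announcement markets.

## APPENDIX A: COMPARISON WITH THE BLACK–SCHOLES MARKET

The letters $c$ and $C$ denote positive constants that can change from line to line. Let $\xi_s$ be lognormal with $\mathbb E\xi_s=1$ and $\operatorname{Var}(\log\xi_s)=s$, and put

$$\Pi(s,k):=\mathbb E(\xi_s-k)^+=1-\mathbb E[\xi_s\wedge k].$$

The first lemma is the comparison argument of Hajek (1985).

**Lemma A.1.** *Let $V$ be a positive continuous local martingale, $\tau\le T$ a stopping time, and $s\ge0$ an $\mathcal F_\tau$-measurable variable. If $\langle\log V\rangle_T-\langle\log V\rangle_\tau\ge s$, then*

$$1-\mathbb E[(V_T/V_\tau)\wedge k\mid\mathcal F_\tau]\ge\Pi(s,k),\qquad k>0.$$

*The statement also holds with both inequalities reversed.*

*Proof.* By the Dambis–Dubins–Schwarz theorem, $V_T/V_\tau$ is the value of $e^{\tilde W_r-r/2}$ at the stopping time $r=\langle\log V\rangle_T-\langle\log V\rangle_\tau$. Here $\tilde W$ is a Brownian motion in a filtration whose initial $\sigma$-field contains $\mathcal F_\tau$. Apply optional sampling to the bounded supermartingale $e^{\tilde W_r-r/2}\wedge k$. □

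**Lemma A.2.** *Let $X$ be a wealth process and $\tau\le T$ a stopping time. Let $G\in\mathcal F_\tau$ have positive probability, with $X_\tau\le\ell$ on $G$. Then*

$$\int_0^\infty\psi\big(\mathbb P(X_T>w\mid G)\big)\,dw\le\ell. \tag{A.1}$$

*In particular, $\mathbb P(X_T>w\mid G)\le\psi^{-1}(\ell/w)$ for $w\ge\ell$.*

*Proof.* The function $\psi$ is the integrated quantile function of $\xi_{\bar K}$. Hence it is convex, and

$$\mathbb E(k-\xi_{\bar K})^+=\max_{p\in[0,1]}\{kp-\psi(p)\}. \tag{A.2}$$

Put $\xi=Z_T/Z_\tau$. For any event $A$ we have $\xi\mathbf 1_A\ge k\mathbf 1_A-(k-\xi)^+$. Apply Lemma A.1 and maximize over $k$ to obtain

$$\mathbb E[\xi\mathbf 1_A\mid G]\ge\psi(\mathbb P(A\mid G)). \tag{A.3}$$

Take $A=\{X_T>w\}$, integrate in $w$, and use $\mathbb E[\xi X_T\mid G]\le\ell$. The last claim holds because the integrand in (A.1) is nonincreasing. □

**Lemma A.3.** *We have $\phi(1-)=0$. For each $\delta>0$ there is $C$ such that*

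$$\phi(z)\,p\le C\,\frac{g(z_0)}{z_0}\big[\ell\,\psi(1-z)+\ell^{-\delta}\psi(p)\big] \tag{A.4}$$

*for all $0<z_0\le z\le1$, $p\in[0,1]$, and $\ell\in(0,1]$.*

*Proof.* The derivative $\psi'(p)=\exp(\sqrt{\bar K}N^{-1}(p)-\bar K/2)$ is increasing, tends to zero at zero, and is slowly varying there. The same is therefore true of $\bar\psi(p):=\psi(p)/p$. Potter's bound (Bingham, Goldie, & Teugels, 1987, Theorem 1.5.6) gives

$$\bar\psi(p')\le C(p'/p)^\delta\,\bar\psi(p),\qquad0<p\le p'\le1.$$

For $p'\le1/2$, concavity and Assumption 3.4 yield

$$p'\phi(1-p')\le1-g(1-2p')\le C\psi(2p')\le C\psi(p').$$

Hence $\phi(1-)=0$. For $z\ge z_0$ we also have $\phi(z)\le g(z_0)/z_0$, and $g(z_0)/z_0\ge1$. Together these bounds give $\phi(z)\le C\bar\psi(1-z)\,g(z_0)/z_0$ on $[z_0,1)$.

If $p\le\ell(1-z)$, then $p\,\bar\psi(1-z)\le\ell\psi(1-z)$. Otherwise, monotonicity and Potter's bound give $p\,\bar\psi(1-z)\le C\ell^{-\delta}\psi(p)$. The case $z=1$ is trivial. □

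## APPENDIX B: PROOFS

### B.1 Proof of Proposition 4.1

We use the core representation of $R$ (Schmeidler, 1986). Let

$$\mathcal Z:=\{\zeta\in L^1_+(\mathcal F_T):\ \mathbb E\zeta=1,\ \ \mathbb E[\zeta;A]\le g(\mathbb P(A))\text{ for all }A\in\mathcal F_T\}.$$

This set is convex, closed, and uniformly integrable, hence weakly compact. For $\zeta\in\mathcal Z$ and $X\ge0$,

$$\mathbb E[\zeta X]=\int_0^\infty\big(1-\mathbb E[\zeta;X\le w]\big)\,dw\ge R(X). \tag{B.1}$$

Equality holds for $\zeta=\phi(U)$, where $U$ is uniform and $X=G_X(U)$. Thus $R(X)=\min_{\zeta\in\mathcal Z}\mathbb E[\zeta X]$, and $R$ is concave.

By Assumption 3.4 and Lemma A.2, the part of (2.1) over $w\ge w_0$ tends to zero as $w_0\to\infty$, uniformly on $\mathcal C(x)$. So $R$ is bounded on $\mathcal C(x)$ and continuous there under convergence in probability.

Next, $u^+(w)\le C(1+w^\iota)$ for some $\iota<1$. Since $1/Z_T$ has all moments and $\mathbb E[Z_TX]\le x$, Hölder's inequality bounds $\mathbb E[X^{\iota'}]$ on $\mathcal C(x)$ for each $\iota'\in(0,1)$. The family $u^+(X)$ is therefore uniformly integrable, and $\mathbb E[u(X)]$ is bounded above and upper semicontinuous in probability.

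Every sequence in $\mathcal C(x)$ has forward convex combinations that converge a.s. (Delbaen & Schachermayer, 1994, Lemma A1.1). This gives existence in both problems, and strict concavity gives uniqueness. Adding the optimality inequalities for two multipliers shows that $R(X^\lambda)$ is nondecreasing.

The value of (3.1) is concave and nonincreasing in $\underline x$. It is finite for $\underline x<C_\Phi(x)$, as one sees by mixing a strictly feasible claim with cash. Let $-\lambda$ be a supergradient at a binding limit. Then $X^*=X^\lambda$ and $\lambda(R(X^*)-\underline x)=0$. Finally, $\lambda>0$ because $X^0$ is infeasible. □

### B.2 Proof of Proposition 4.2

**The terminal value.** Put $J(X',\zeta)=\mathbb E[u(X')]+\lambda\mathbb E[\zeta X']$. For $X'\in\mathcal C(x)$ bounded and bounded away from zero, $J$ is concave in $X'$ and is affine and weakly continuous in $\zeta$. Since $\mathcal Z$ is weakly compact, the minimax theorem (Fan, 1953) gives $\min_\zeta\sup_{X'}J=\sup_{X'}\min_\zeta J$. Hence some $\zeta\in\mathcal Z$ satisfies

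$$J(X',\zeta)\le\mathbb E[u(X_T)]+\lambda R(X_T)$$

for all such $X'$. Approximation by $((1-\varepsilon)X'+\varepsilon x)\wedge n$ extends this to all $X'\in\mathcal C(x)$ with finite expected utility. By (B.1), it follows that $\mathbb E[\zeta X_T]=R(X_T)$ and that $X_T$ maximizes $J(\cdot,\zeta)$.

Assumption 3.3 gives

$$wu'(w)\le C\big(u(2w)-u(w)\big),\qquad u(w)-u(w/2)\le Cwu'(w).$$

So $X_Tu'(X_T)$ and $u(X_T/2)$ are integrable. We may therefore differentiate $J(X_T+\varepsilon(X'-X_T),\zeta)$ at $\varepsilon=0$ by monotone convergence. The choice $X'=x$ shows that $X_T>0$, since $u'(0+)=\infty$. The supermartingale $ZX$, and hence $X$, is then strictly positive. With $Y_T:=u'(X_T)+\lambda\zeta$, a general $X'$ gives

$$\mathbb E[Y_TX']\le\mathbb E[Y_TX_T]<\infty,\qquad X'\in\mathcal C(x). \tag{B.2}$$

**The process.** Define $Y_t:=\mathbb E[Y_TX_T\mid\mathcal F_t]/X_t$. This is a positive Itô process, say $dY/Y=-\alpha\,dt-\eta^\top dW-\nu^\top dW^\perp$.

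For a constant vector $\pi$, let $dX^\pi=X^\pi\pi^\top(dW+\theta\,dt)$. Apply (B.2) to the strategy that, on an event in $\mathcal F_s$, moves all wealth from $X$ to $X^\pi$ at time $s$ and back at time $t$. This shows that $X^\pi Y$ is a supermartingale. Thus $\pi^\top(\theta-\eta)\le\alpha$ a.e. for all rational $\pi$, which forces $\eta=\theta$. Since $XY$ is a martingale, $\alpha=0$.

**The three assertions.** Equality in (B.1) and right continuity give $\mathbb E[\zeta;X_T\le w]=g(z)$, where $z=F(w)$. Assertion 2 follows. For every event $A$, concavity gives

$$\mathbb E[\zeta-\phi(z);A]\le g(\mathbb P(A))-\phi(z)\mathbb P(A)\le g(z)-z\phi(z),$$

with equality for $A=\{X_T\le w\}$. So $\zeta\ge\phi(z)$ on this event and $\zeta\le\phi(z)$ off it, which proves assertion 1. Finally,

$$\mathbb E[Y_T-\mu(w);X_T\le w]\ge\lambda\big(g(z)-z\phi(z)\big)=\max_{z'}\{\lambda g(z')-z'\lambda\phi(z)\}.$$

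As $\lambda\phi(z)\le\mu(w)$, assertion 3 follows. □

### B.3 Proof of Theorem 5.1

Fix $\lambda>0$, and let $X,Y,F,\mu$ be as in Section 4.2. Suppose that $g(z)\ge cz^a$ for some $a\in(0,1)$ and that there is no floor. Then $F(w)>0$ and $\mu(w)<\infty$ for all $w>0$. Fix $\Delta\in(0,\bar K]$ with $\operatorname{osc}K_T\le\Delta$, and fix $M\ge16/\gamma_1$.

The proof has four steps. First, we divide the wealth axis according to the size of $\mu$. Second, we compare $Y$ with Black–Scholes kernels at each scale. Third, we derive a contraction between suitable scales. Fourth, we iterate it. The scale-by-scale comparison is modeled on the perturbation method for elliptic equations of Caffarelli and Peral (1998).

#### B.3.1 Scales

Apply (A.4) with $\ell=1$ and $z_0=F(1)$, and then (A.2). This gives a constant $C_1$ with

$$\mathbb E\big(\lambda\phi(F(w))-C_1\xi_{\bar K}\big)^+\le C_1\psi(1-F(w)),\qquad w\ge1.$$

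The right side is integrable by (A.1). Also, $\mathbb E(u'(w)-\xi_{\bar K})^+\le u'(w)^{j+1}\mathbb E\xi_{\bar K}^{-j}$, which is integrable over $w\ge1$ for large $j$. After dividing $u$, $\lambda$, and $Y$ by $\max\{Y_0,1+C_1\}$, we may therefore assume that

$$Y_0\le1,\qquad\int_{\{\mu<1\}}\mathbb E(\mu(w)-\xi_{\bar K})^+\,dw<\infty.$$

On $(0,1]$, the density of $e^n\xi_{\bar K}$ is at most $e^{n/2-n^2/(2\bar K)}$ times that of $\xi_{\bar K}$. Hence

$$\int_{\{\mu<1\}}\mathbb E\big(e^{-n}\mu(w)-\xi_{\bar K}\big)^+\,dw\le Ce^{-n^2/(2\bar K)},\qquad n\ge0. \tag{B.3}$$

For integers $n\ge0$, let $d_n$ be the length of $J_n:=\{w:e^n\le\mu(w)<e^{n+1}\}$. The sequence $(d_n)$ is summable because $\mu(\infty)=0$. Since $u'\le\mu<\infty$ and $u'(w)\ge cw^{-\gamma_1}$ for $w\le1$,

$$\sum_{j\ge n}d_j\ge ce^{-n/\gamma_1}. \tag{B.4}$$

Put $D_n:=\max_{j\ge0}d_je^{-M|j-n|}$, so that $D_n\ge ce^{-Mn}$. Call $n$ *regular* if $D_n=d_n$, that is, if $d_j\le d_ne^{M|j-n|}$ for all $j$. By the triangle inequality, any index that attains the maximum in $D_n$ is regular.

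**Lemma B.1.** *Infinitely many regular $m$ satisfy $d_m\ge e^{-Mm/8}$.*

*Proof.* By (B.4) and $M/8>1/\gamma_1$, infinitely many $n$ satisfy $d_n\ge e^{-Mn/8}$. For such an $n$, let $m$ attain the maximum in $D_n$. Then

$$d_m\ge e^{-Mn/8+M|m-n|}\ge e^{-Mm/8}.$$

Since $(d_j)$ is bounded, the first inequality also gives $|m-n|\le n/8+C$. So $m\to\infty$ with $n$. □

#### B.3.2 Comparison at one scale

Let $\tau_n$ be the first time at which $Y=e^n$, with $\tau_n=\infty$ if there is none. Define

$$Q_n:=e^n\,\mathbb P(\tau_n\le T),\qquad A(k):=Y_0-\mathbb E[Y_T\wedge k].$$

The $Q_n$ are positive because $Y_T$ is unbounded. They are nonincreasing because $Y$ is a supermartingale. Write $\mathbb E_n$ for expectation given $\{\tau_n\le T\}$, and put

$$\Pi_n(k):=1-\mathbb E_n[(e^{-n}Y_T)\wedge k].$$

The process $Y$ stopped at $\tau_n$ is a bounded martingale, so $Y_0=Q_n+\mathbb E[Y_T;\tau_n>T]$. Using this identity at $n$ and at $n+j$ gives

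$$A(e^nk)=Q_n\Pi_n(k)\quad(k\ge1),\qquad A(e^n)\ge(1-e^{-j})Q_{n+j}\quad(j\ge1). \tag{B.5}$$

When $d_m>0$, put $A_m:=d_m^{-1}\int_{J_m}A(\mu(w))\,dw$. As $A$ is nonincreasing, (B.5) yields

$$Q_{m+2}/2\le A_m\le Q_m. \tag{B.6}$$

Moreover, $A(k)\ge\mathbb E(Y_T-k)^+$. Assertion 3 of Proposition 4.2 and $g(z)\ge cz^a$ therefore give

$$A_m\ge c\,e^{-ma/(1-a)}\qquad\text{for all large }m\text{ with }d_m>0. \tag{B.7}$$

We shall contradict (B.7).

On $\{\tau_n\le T\}$, put $s_+=\operatorname{ess\,sup}K_T-K_{\tau_n}$ and $s_-=(\operatorname{ess\,inf}K_T-K_{\tau_n})^+$. Then $s_-\le K_T-K_{\tau_n}\le s_+\le\bar K$ and $s_+-s_-\le\Delta$. Let $\Pi_n^\pm(k):=\mathbb E_n[\Pi(s_\pm,k)]$.

**Lemma B.2.** *We have $\Pi_n\ge\Pi_n^-$ and*

$$\int_0^\infty(\Pi_n-\Pi_n^+)\big(e^{-n}\mu(w)\big)\,dw\le0. \tag{B.8}$$

*Proof.* Since $d\langle\log Y\rangle\ge dK$, the first claim follows from Lemma A.1. Put $\xi=Z_T/Z_{\tau_n}$. By assertion 1 of Proposition 4.2,

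$$(\mu(w)-Y_T)^+-(\mu(w)-e^n\xi)^+\le(e^n\xi-Y_T)\mathbf 1_{\{X_T>w\}}.$$

By Lemma A.1 applied to $Z$, the $\mathbb E_n$-expectation of the left side is at least $e^n$ times the integrand in (B.8). The expectation of the right side is integrable in $w$, with integral

$$\mathbb E_n[e^n\xi X_T]-\mathbb E_n[Y_TX_T]\le\mathbb E_n[e^nX_{\tau_n}]-\mathbb E_n[e^nX_{\tau_n}]=0.\qquad\square$$

For $i\in\mathbb Z$, define

$$\omega_i(\Delta):=\sup\{\Pi(s',k)-\Pi(s,k):\ 0\le s\le s'\le\bar K,\ s'-s\le\Delta,\ e^i\le k\le e^{i+1}\}.$$

Put $\bar\omega_i:=\omega_i(\bar K)$. Lognormal tails give $\bar\omega_i\le Ce^{-ci^2}$. By continuity of $\Pi$ and dominated convergence,

$$\eta:=\Delta+\sum_{i\in\mathbb Z}\omega_i(\Delta)e^{M|i|}$$

is finite and tends to zero as $\Delta\downarrow0$.

**Lemma B.3.** *There are an integer $h\ge2$ and $\alpha\in(0,1)$, depending only on $\bar K$ and $M$, and a regular index $n_1$, such that for all $n\ge n_1$:*

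1. *If $m\ge n$ and $d_m>0$, then $A_m\le Q_n(\bar\omega_{m-n}+\eta D_n/d_m)$.*
2. *If $n$ is regular, then $Q_{n+h}\le\alpha Q_n$.*

*Proof.* 1. By (B.8) and (B.3), for large $n$,

$$\int_0^\infty(\Pi_n-\Pi_n^-)\big(e^{-n}\mu(w)\big)\,dw\le\sum_{j\ge0}\omega_{j-n}(\Delta)\,d_j+Ce^{-n^2/(2\bar K)}\le\eta D_n.$$

The integrand is nonnegative, so we may restrict the integral to $J_m$. There $\Pi_n^-(e^{-n}\mu(w))\le\bar\omega_{m-n}$. The claim now follows from (B.5).

2. Put $\varepsilon_0=1-\Pi(\bar K,1)>0$. Choose an integer $h_0\ge1$ with $\sum_{|i|\ge h_0}\bar\omega_ie^{M|i|}\le\varepsilon_0/4$, and let

$$\alpha_0=\max\{1-\varepsilon_0/2,\ \Pi(\bar K,e^{-h_0})\}<1.$$

Suppose that $n$ is regular and $\Pi_n(e^{h_0})\ge\alpha_0$. Since $\Pi_n$ is nonincreasing, the integrand in (B.8) is at least $\varepsilon_0/2$ on $J_n$, and it is nonnegative on $J_j$ for $|j-n|<h_0$. On the other $J_j$ it is at least $-\bar\omega_{j-n}$, and on $\{\mu<1\}$ its negative part is controlled by (B.3). Hence

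$$0\ge\varepsilon_0d_n/4-Ce^{-n^2/(2\bar K)}.$$

This is impossible for large $n$, because $d_n=D_n\ge ce^{-Mn}$. So $\Pi_n(e^{h_0})<\alpha_0$, and (B.5) gives $Q_{n+h_0+j}\le\alpha_0Q_n/(1-e^{-j})$. Choose $j$ with $\alpha:=\alpha_0/(1-e^{-j})<1$, and put $h=h_0+j$. □

#### B.3.3 Contraction between regular scales

Fix an integer $H\ge2h$. For regular $n$, put $P_n:=\max\{Q_{n+h},\alpha A_n\}$.

Given a regular $m\ge n_1+H$, let $n$ be the largest regular index not exceeding $m-H$. We call $(n,m)$ a *link* of length $L=m-n$. The link is *steep* if $d_m<e^{-ML/4}d_n$. Put

$$\varepsilon_L:=2\bar\omega_{\lceil L/2\rceil}+2\eta\,e^{2MH-ML/4}.$$

**Lemma B.4.** *Every link satisfies $P_m\le\alpha P_n$. A link that is not steep also satisfies $P_m\le\varepsilon_LP_n$.*

*Proof.* By (B.6) and Lemma B.3, $P_m\le\alpha Q_m\le\alpha Q_{n+h}\le\alpha P_n$.

Suppose that the link is not steep. Let $r=n+\lfloor L/2\rfloor\ge n+h$. The maximum in $D_r$ is attained at a regular $j$, so either $j\le n$ or $j>m-H$. In the first case, regularity of $n$ gives

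$$D_r\le d_ne^{-M(r-n)}\le d_me^{ML/4-M(L-1)/2}.$$

In the second case, regularity of $m$ gives

$$D_r\le d_me^{M|j-m|-M(j-r)}\le d_me^{2MH-ML/2}.$$

In both cases $D_r\le d_me^{2MH-ML/4}$. Lemma B.3, applied at $r$, yields $2A_m\le\varepsilon_LQ_r\le\varepsilon_LP_n$. Finally, $P_m\le2A_m$ by (B.6). □

Since $\varepsilon_L$ decays exponentially in $L$,

$$\vartheta:=\inf_{L\ge H}\ \frac1L\log\frac1{\min\{\alpha,\varepsilon_L\}}>0.$$

This number depends only on $\bar K$, $M$, $H$, and $\Delta$.

#### B.3.4 Iteration

Take a large $m$ as in Lemma B.1, and follow links downward until the index is below $n_1+H$. Let $L'$ be the total length of the steep links and $L''$ that of the others. Then $L'+L''\ge m-C$.

By regularity, $d$ grows by a factor of at most $e^{ML}$ along any link of length $L$. Therefore

$$e^{-Mm/8}\le d_m\le Ce^{-ML'/4+ML''},$$

which gives $L''\ge m/10-C$. By Lemma B.4,

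$$\alpha A_m\le P_m\le Ce^{-\vartheta L''}\le Ce^{-\vartheta m/10}.$$

Comparing this with (B.7) as $m\to\infty$, we find that the absence of a floor implies

$$\frac a{1-a}\ge\frac\vartheta{10}. \tag{B.9}$$

For assertion 1, take $M=16/\gamma_1$, $H=2h$, and $\Delta=\bar K$. Then $\vartheta$ depends only on $\bar K$ and $\gamma_1$. Any $a_0>0$ with $a_0/(1-a_0)<\vartheta/10$ contradicts (B.9).

For assertion 2, take $M>\max\{16/\gamma_1,\,40a/(1-a)\}$. Next, choose $H\ge2h$ so that $4\bar\omega_{\lceil L/2\rceil}\le e^{-ML/4}$ for all $L\ge H$. Last, choose $\Delta$ so that $4\eta e^{2MH}\le1$. Then $\varepsilon_L\le e^{-ML/4}$ and $\vartheta\ge M/4$, which again contradicts (B.9). □

### B.4 Proof of Theorem 5.2

By homogeneity we may take $x=1$. We first solve the benchmark problem. We then bound the probability of one losing cycle from below, and show that the regulated agent goes through the same cycles. The alternation of two kinds of shock is a stochastic analogue of the staircase laminates of Faraco (2003).

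#### B.4.1 The benchmark solution

We use the power transformation of Zariphopoulou (2001). Put

$$r=\frac{1-\gamma}\gamma,\qquad\bar\varrho=\sqrt{1-\varrho^2},\qquad\kappa=\frac1{1+r\varrho^2}>0,\qquad f_\pm=\exp\Big(\frac{r\theta_\pm^2(T-t_1)}{2\kappa}\Big),$$

and let $f(\chi)=f_+N(\chi)+f_-N(-\chi)$. For $t<t_1$, define

$$\chi_t=\frac{B_t+r\varrho\theta_0(t_1-t)}{\sqrt{t_1-t}},\qquad\Lambda_t=e^{r\theta_0^2(t_1-t)/2}f(\chi_t)^\kappa,\qquad\sigma_t=\frac{\kappa f'(\chi_t)}{f(\chi_t)\sqrt{t_1-t}}.$$

For $t\ge t_1$, put $\Lambda_t=e^{r\theta_T^2(T-t)/2}$ and $\sigma_t=0$. Then $\Lambda$ is continuous, lies between two positive constants, and satisfies $\Lambda_T=1$. Itô's formula gives

$$\frac{df(\chi_t)}{f(\chi_t)}=\frac{\sigma_t}\kappa(dB_t-r\varrho\theta_0\,dt)\quad(t<t_1),\qquad\frac{d\Lambda}\Lambda=-\frac r2(\theta+\varrho\sigma)^2dt+\sigma\,dB.$$

The drift of the bounded process $f(\chi_t)^2$ is at least $c\sigma_t^2-C$. Hence $\mathbb E[\int_\tau^T\sigma_t^2dt\mid\mathcal F_\tau]\le C$ for all stopping times $\tau$.

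Define a wealth process by $dX^0_t=\gamma^{-1}X^0_t(\theta_t+\varrho\sigma_t)(dW_t+\theta_t\,dt)$ with $X^0_0=1$, and put $Y^0_t=\Lambda_t(X^0_t)^{-\gamma}$. Itô's formula gives

$$dY^0/Y^0=-\theta\,dW+\bar\varrho\sigma\,dW^\perp.$$

So $X_tY^0_t$ is a supermartingale for every wealth process $X$. Moreover, $X^0_tY^0_t$ is a multiple of the stochastic exponential of a BMO martingale, and is therefore a martingale (Kazamaki, 1994, Theorem 2.3).

As $Y^0_T=u'(X^0_T)$, the tangent inequality for $u$ at $X_tX^0_T/X^0_t$ gives, for every positive wealth process $X$,

$$\mathbb E[u(X_T)\mid\mathcal F_t]\le\Lambda_tu(X_t), \tag{B.10}$$

with equality if $X$ is proportional to $X^0$ on $[t,T]$. In particular, $X^0_T$ is the benchmark solution.

#### B.4.2 One losing cycle

Use the clock $t(s)=t_1(1-e^{-s})$, and put $e_s=\sqrt{t_1}\,e^{-s/2}$ and $\hat\chi_s=\chi_{t(s)}$. The process $\hat W_s=\int_0^{t(s)}(t_1-t)^{-1/2}dW_t$ and its analogue $\hat W^\perp$ are independent Brownian motions. The function $\Sigma:=\bar\varrho\kappa f'/f$ is bounded, and it never vanishes because $f_+\ne f_-$. We have

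$$d\hat\chi=(\hat\chi/2-r\varrho\theta_0e_s)\,ds+\varrho\,d\hat W+\bar\varrho\,d\hat W^\perp,$$

$$d\log Y^0_{t(s)}=\Sigma(\hat\chi)\,d\hat W^\perp-\tfrac12\Sigma(\hat\chi)^2ds-\theta_0e_s\,d\hat W-\tfrac12\theta_0^2e_s^2\,ds.$$

For $\bar\chi\in\mathbb R$, let $\langle\cdot\rangle$ denote the average under the normal law with mean $\bar\chi$ and variance $1/2$. Define

$$b(\chi):=-\frac1\varrho\Big(\chi-\bar\chi+\frac\chi2+\bar\varrho\,\Sigma(\chi)\Big),\qquad\beta_0:=\inf_{\bar\chi\in\mathbb R}\Big(1+\frac{\langle b^2\rangle}{\langle\Sigma^2\rangle}\Big)<\infty.$$

**Lemma B.5.** *Let $\beta>\beta_0$ and $\delta>0$. There are $S>0$, $\Gamma>1$, and a compact interval $I$ containing $\hat\chi_0$ with the following property. For every $s\ge0$, the event*

$$E_s:=\Big\{\hat\chi_{s+S}\in I,\quad2\Gamma^{-1-\delta}\le X^0_{t(s+S)}/X^0_{t(s)}\le\tfrac12\Gamma^{-1}\Big\}$$

*satisfies $\mathbb P(E_s\mid\mathcal F_{t(s)})\ge2\Gamma^{-\gamma\beta}$ on $\{\hat\chi_s\in I\}$.*

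*Proof.* Choose $\bar\chi$ with $\beta_1:=1+\langle b^2\rangle/\langle\Sigma^2\rangle<\beta$. Let $I$ contain $\hat\chi_0$ and $[\bar\chi-1,\bar\chi+1]$, and put $v=\langle\Sigma^2\rangle/2$.

Work conditionally on $\mathcal F_{t(s)}$. Let $\mathbb P'$ be the measure under which, on $[s,s+S]$, $\hat W$ has drift $b(\hat\chi)+r\theta_0e$ and $\hat W^\perp$ has drift $\Sigma(\hat\chi)$. Girsanov's theorem applies because these drifts have linear growth. Under $\mathbb P'$, the process $\hat\chi$ is an Ornstein–Uhlenbeck process with drift $\bar\chi-\hat\chi$ and unit volatility. Its stationary law is the one that defines $\langle\cdot\rangle$.

Let $S\to\infty$. In the logarithms of $Y^0$ and of $d\mathbb P'/d\mathbb P$, the $\mathbb P'$-martingale terms are $O(\sqrt S)$ in $L^2$, and the terms containing $e$ are $O(1)$ in $L^1$. Also, $\gamma\log X^0_t=\log\Lambda_t-\log Y^0_t$, and $\log\Lambda$ is bounded. The ergodic theorem therefore gives

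$$\frac1S\log\frac{X^0_{t(s+S)}}{X^0_{t(s)}}\to-\frac v\gamma,\qquad\frac1S\log\frac{d\mathbb P'}{d\mathbb P}\to\beta_1v$$

in $\mathbb P'$-probability, uniformly in $s$ and in $\hat\chi_s\in I$. Likewise, $\mathbb P'(\hat\chi_{s+S}\in I)$ converges uniformly to a limit greater than $3/4$.

Choose $v'$ with $\max\{v/(1+\delta),\,v\beta_1/\beta\}<v'<v$, and put $\Gamma=e^{v'S/\gamma}$. For large $S$, the event $E_s\cap\{d\mathbb P'/d\mathbb P\le\Gamma^{\gamma\beta}/4\}$ has $\mathbb P'$-probability at least $1/2$. The claim follows. □

#### B.4.3 The regulated agent

Under the hypothesis of assertion 1, $g(z)\le Cz^a$ on $[0,1]$ and $\beta(1-a)<1$. Choose $\delta>0$ with

$$2\delta\le\gamma\big(1-\beta(1-a)\big), \tag{B.11}$$

and take $S,\Gamma,I$ from Lemma B.5. Let $X$ be a wealth process with $X_0=1$ and $X_T=X^\lambda$, and let $F$ be the distribution function of $X_T$. Define

$$G_j:=\{\hat\chi_{jS}\in I,\ \ \Gamma^{-(1+\delta)j}\le X_{t(jS)}\le\Gamma^{-j}\}.$$

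**Lemma B.6.** *There is $\lambda_0>0$ such that $\mathbb P(G_j)\ge\Gamma^{-\gamma\beta j}$ for all $j\ge0$ and $\lambda\in[0,\lambda_0]$.*

*Proof.* All constants in this proof are independent of $j$ and $\lambda$. The claim holds for $j=0$. Assume that it holds for $j$, and write

$$G=G_j,\qquad\ell=\Gamma^{-j},\qquad\tau=t(jS),\qquad\tau'=t((j+1)S).$$

Let $X'$ be the terminal wealth obtained by switching to the benchmark strategy at time $\tau$ on $G$. Thus $X'=X_\tau X^0_T/X^0_\tau$ on $G$, and $X'=X_T$ elsewhere. By optimality,

$$\mathbb E[u(X')-u(X_T);G]\le\lambda\big(R(X_T)-R(X')\big). \tag{B.12}$$

*The switch adds little risk.* By (2.1),

$$R(X_T)-R(X')\le\int_0^\infty\Big[g\big(F(w)+\mathbb P(G,X_T>w)\big)-g(F(w))\Big]dw.$$

For $w\le2\ell$, the integrand is at most $g(\mathbb P(G))$. With $c_0=1-\psi^{-1}(1/2)>0$, Lemma A.2 gives

$$F(2\ell)\ge c_0\,\mathbb P(G). \tag{B.13}$$

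For $w>2\ell$, concavity bounds the integrand by $\mathbb P(G)\,\phi(F(w))\,\mathbb P(X_T>w\mid G)$. By (A.4) with $z_0=c_0\mathbb P(G)$, this is at most

$$Cg(\mathbb P(G))\Big[\ell\,\psi(1-F(w))+\ell^{-\delta}\psi\big(\mathbb P(X_T>w\mid G)\big)\Big].$$

Integrating with (A.1), we obtain

$$R(X_T)-R(X')\le Cg(\mathbb P(G))\,\ell^{1-\delta}. \tag{B.14}$$

*Avoiding the cycle costs utility.* Put $V=X_{\tau'}/X_\tau$ and $V^0=X^0_{\tau'}/X^0_\tau$. By (B.10), the left side of (B.12) is at least

$$\mathbb E\big[X_\tau^{1-\gamma}\Lambda_{\tau'}\big(u(V^0)-u(V)\big);G\big].$$

Write $u(V^0)-u(V)=u'(V^0)(V^0-V)+\Xi$, where $\Xi\ge0$ by concavity. Since $\Lambda_{\tau'}u'(V^0)=\Lambda_\tau Y^0_{\tau'}/Y^0_\tau$, the first term makes a nonnegative contribution to the expectation. Let

$$G':=G\cap E_{jS}\cap\{V/V^0\notin[1/2,2]\}.$$

On $G'$, the ratio $V^0$ lies in a fixed compact subset of $(0,\infty)$, so strict concavity gives $\Xi\ge c$. On $G$ we have $X_\tau^{1-\gamma}\ge\ell^{1-\gamma+\delta}$, whether $\gamma>1$ or $\gamma<1$. The left side of (B.12) is therefore at least $c\,\ell^{1-\gamma+\delta}\,\mathbb P(G')$.

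*The induction step.* Combine this bound with (B.12) and (B.14). Using $\mathbb P(G)\ge\ell^{\gamma\beta}$ and (B.11), we get

$$\mathbb P(G')\le C\lambda\,\mathbb P(G)^a\,\ell^{\gamma-2\delta}\le C\lambda\,\mathbb P(G)\,\ell^{\gamma-2\delta-\gamma\beta(1-a)}\le C\lambda\,\mathbb P(G).$$

Choose $\lambda_0$ with $C\lambda_0\le\Gamma^{-\gamma\beta}$. Since $(G\cap E_{jS})\setminus G'\subset G_{j+1}$, Lemma B.5 gives $\mathbb P(G_{j+1})\ge\Gamma^{-\gamma\beta}\,\mathbb P(G)$. □

Lemma B.6 and (B.13) show that

$$\mathbb P(X^\lambda\le w)\ge cw^{\gamma\beta},\qquad0<w\le1,\quad0\le\lambda\le\lambda_0. \tag{B.15}$$

#### B.4.4 The two assertions

*Proof of assertion 1.* We first show that $R(X^{\lambda_0})>R(X^0_T)$. Otherwise, uniqueness gives $X^{\lambda_0}=X^0_T$. Apply Proposition 4.2 with $\lambda=\lambda_0$ to the benchmark wealth process.

Given $\mathcal F_{t_1}$, the variable $X^0_T$ is a nondegenerate lognormal function of $W_T-W_{t_1}$. Its law has no atoms, so $Y_T=\mu(X^0_T)$ a.s. The martingale $X^0_tY_t$ therefore has no $W^\perp$ component after $t_1$. Hence

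$$Y_T/Y_{t_1}=Z_T/Z_{t_1}=Y^0_T/Y^0_{t_1},$$

and $\mu(X^0_T)/u'(X^0_T)$ is $\mathcal F_{t_1}$-measurable. Since the conditional density of $X^0_T$ is positive on $(0,\infty)$, the ratio $\mu/u'$ is a.e. constant.

Thus $\phi(F(w))=cw^{-\gamma}$ a.e., where $c>0$ because $\phi(0+)\ge1$. But (B.15) gives, for $w\le1$,

$$\phi(F(w))\le g(F(w))/F(w)\le Cw^{-\gamma\beta(1-a)}.$$

This is a contradiction as $w\downarrow0$.

Put $\varepsilon=R(X^{\lambda_0})-R_\Phi(1)>0$. Every $\underline x\in(R_\Phi(1),R_\Phi(1)+\varepsilon)$ is binding, and by Proposition 4.1 its multiplier is less than $\lambda_0$. So (B.15) gives (5.1). □

*Proof of assertion 2.* Choose $\varrho^2=\gamma/(1+\gamma)$. Then $\bar\varrho^2\kappa=1/2$, and so $\bar\varrho\,\Sigma=f'/(2f)$. Since $r\ne0$, we can make $f_-/f_+$ arbitrarily small by the choice of $\theta_\pm$.

As $f_-/f_+\downarrow0$, the function $f'/f$ increases to $N'/N$, which has linear growth. For fixed $\bar\chi$, dominated convergence gives

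$$\langle\Sigma^2\rangle\to\frac{\langle(N'/N)^2\rangle}{4\bar\varrho^2},\qquad\langle b^2\rangle\to\frac1{\varrho^2}\Big\langle\Big(\chi-\bar\chi+\tfrac12\Big(\chi+\frac{N'(\chi)}{N(\chi)}\Big)\Big)^2\Big\rangle.$$

The Mills ratio satisfies $0<\chi+N'(\chi)/N(\chi)\le1+\chi^+$. As $\bar\chi\to-\infty$, the first limit therefore tends to infinity while the second stays bounded. Hence $\beta_0$ can be made arbitrarily close to $1$. □
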